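\documentclass[twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Rank Tests in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Even-Zohar (2020) showed that two consistent variants of Hoeffding's independence test, those of Blum--Kiefer--Rosenblatt and Bergsma--Dassios--Yanagimoto, can be run on $n$ tie-free bivariate samples in $O(n\log n)$ time. For other rank tests, including the vector versions of these two, exact algorithms are polynomially slower. We show that, given the ranks, \emph{every} rank U-statistic of fixed order, in any fixed dimension and with any ties, can be evaluated with high probability to within $n^{-c}$ in $O(n)$ time, for every $c<3/2$. This error is far below the null fluctuations of these tests, which have order $1/n$. For Hoeffding's test and its two variants we also remove the error. A deterministic algorithm always returns the verdict of the exact test, and its expected running time is $O(n)$, uniformly over all distributions with continuous margins.
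\end{abstract}

\section{OVERVIEW}

Part~\ref{setting} defines rank statistics and the model of computation, and explains how much precision a test needs.

Part~\ref{known} recalls the $O(n\log n)$ theorem of \citet{ez}, and the obstacles to extending it by exact counting or by subsampling.

Part~\ref{algo} contains our two improvements. Theorem~\ref{main} gives linear time for all rank U-statistics in all fixed dimensions, with an error of almost $n^{-3/2}$ on every input. Theorem~\ref{verdict} performs the three tests considered by Even-Zohar, with no error at all, in linear expected time. Neither theorem lowers the worst-case cost of computing every digit of a statistic.

Part~\ref{related} compares these results with other approximation methods, and credits the ideas that we borrow. The proofs are in the appendices.

\section{SETTING}\label{setting}

A \emph{rank kernel} of order $k\ge2$ in dimension $d$ is a function $h:(\mathbb{R}^d)^k\to[-1,1]\cap\mathbb{Q}$ that depends only on how its arguments compare, by $<$, $=$ or $>$, in each coordinate. Its \emph{rank statistic}, on a sample $z_1,\dots,z_n\in\mathbb{R}^d$, is the U-statistic
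$$U_n=\frac{1}{(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}h(z_{i_1},\dots,z_{i_k}),$$
where $(n)_k=n(n-1)\cdots(n-k+1)$. Ties are allowed. Up to scaling, this class includes all fixed rational combinations of permutation pattern densities, and all the symmetric rank covariances of \citet{wdm}.

The statistics used in consistent independence tests are typically \emph{degenerate}: under the null hypothesis it is $nU_n$, rather than $\sqrt n\,U_n$, that has a nontrivial limit. Their critical values have order $1/n$. An approximation with error $o(1/n)$ can therefore stand in for the statistic, whereas an error of order $n^{-1/2}$ overwhelms it.

Like the main algorithm of \citet{ez}, ours take the ranks as input, and arithmetic on $O(\log n)$-bit integers costs one step. So does drawing a uniform integer from a given range. The rank of a value is the number of strictly smaller values in its coordinate, so it lies in $\{0,\dots,n-1\}$. Ranking takes $O(n)$ time by radix sort if the data are $O(\log n)$-bit numbers, and $O(n\log n)$ time if they can only be compared. Implied constants may depend on $k$, $d$ and a parameter $\eta$, but never on the sample.

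\section{THE COST OF A RANK TEST}\label{known}

\subsection{Hoeffding's Test and Its Variants}

Let $F$ be a bivariate distribution function with continuous margins $F_X,F_Y$, and put $\Delta=F-F_XF_Y$. The coefficients of \citet{hoef} and of \citet{bkr} are
$$D=\int\Delta^2\,dF,\qquad R=\iint\Delta^2\,dF_X\,dF_Y.$$
\citet{yan} considered $T=D+2R$, and $12T$ is the sign covariance $\tau^\star$ of \citet{bd}. Both $R$ and $T$ vanish only under independence. The three coefficients have unbiased rank statistics $D_n$, $R_n$ and $T_n=D_n+2R_n$, of orders $5$, $5$ and $4$. Each test rejects when its statistic exceeds a threshold.

\citet[Theorem~6.1 and the accompanying discussion]{ez} proved that $T_n$, and with it $R_n$, can be computed exactly in $O(n\log n)$ time on a tie-free sample. The same bound for $D_n$ is classical, and the offline range counting of \citet{cp} lowers it to $O(n\sqrt{\log n})$.

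\subsection{Other Rank Tests}

That theorem rests on the corner tree formulas of \citet{ezl}, which exist only for some statistics. For example, they cover six of the ten independence-detecting sums of 4-patterns found by \citet{chan}. Counting all 4-patterns is equivalent, up to logarithmic factors, to counting 4-cycles in sparse graphs \citep{dg}, so a general exact near-linear algorithm is unlikely. Table~\ref{tab} lists some published bounds.

\begin{table}[h]
\caption{Time for Exact Evaluation. The rows are due to \citet{ez}, \citet{dg}, \citet{bl}, \citet{bkm}, and, for the last two, \citet{wdm}. Theorem~\ref{main} approximates each of them in $O(n)$ time.}\label{tab}
\begin{center}
\begin{tabular}{ll}
\textbf{Statistic}&\textbf{Time}\\\hline
Bivariate $R_n$ and $\tau^\star$&$O(n\log n)$\\
Any 4-pattern&$O(n^{1.48})$\\
Any 5-pattern&$n^{7/4}\log^{O(1)}n$\\
Any $k$-pattern&$n^{k/4+o(k)}$\\
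$\tau^\star_P$ and $\tau^\star_J$ in $\mathbb{R}^d$&$O(n^2\log^{2d-1}n)$\\
$R_n$ in $\mathbb{R}^d$&$O(n^d)$
\end{tabular}
\end{center}
\end{table}

The usual alternative is to average the kernel over randomly chosen tuples \citep{blom}. For long patterns, \citet{bg} regard this as apparently the only reasonable method. It needs order $\varepsilon^{-2}$ tuples to reach error $\varepsilon$, and hence more than $n^2$ tuples to preserve a degenerate null distribution \citep{janson}.

\section{ALGORITHMS}\label{algo}

\subsection{Every Rank Statistic}

We cut the set of all $k$-tuples into boxes, and evaluate the kernel once in each box. A box is left uncut if it is small, or if the order relations among its arguments are already determined.

First append the label $i-1$ to the rank vector of the $i$th observation, so that there are $m=d+1$ coordinates. Let $g$ equal $h$ when the labels of its arguments are distinct, and $0$ otherwise. Then $g$ is a rank kernel in dimension $m$, and $(n)_kU_n$ is the sum of $g$ over all $n^k$ tuples.

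Write each coordinate with $K$ digits in base $B$, most significant first, where $B^K\ge n$. A \emph{cell} is specified by $m$ strings of at most $K$ digits. It consists of the observations whose $j$th coordinate starts with the $j$th string, for all $j$. A \emph{box} $Q$ is a product of $k$ nonempty cells, and so is specified by a $k\times m$ array of strings. It contains $|Q|$ tuples, and has \emph{mass} $\mu(Q)=|Q|/n^k$. In the \emph{root} box all strings are empty.

A \emph{group} in column $j$ is a maximal set of rows whose strings in that column are identical. It is \emph{open} if it has at least two rows and their string has fewer than $K$ digits. To \emph{refine} a box, take its first open group, in some fixed order, and append one digit to each string of that group in all possible ways. The nonempty results are the \emph{children} of the box. There are at most $B^k$ of them, and they partition it.

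\begin{algorithm}[t]
\caption{Estimate a rank statistic}\label{alg1}
\begin{algorithmic}[1]
\Function{box-sum}{$Q$}
\If{$Q$ has an open group and $\mu(Q)>N^{-2}$}
\State \Return $\sum_{\text{children }Q'}\textsc{box-sum}(Q')$
\EndIf
\State choose a representative tuple $\mathbf z\in Q$
\State \Return $|Q|\cdot g(\mathbf z)$
\EndFunction
\Function{estimate}{ranks, $B$, $K$, $N$}
\State list all nonempty cells and their members
\State \Return $\widehat U_n=\textsc{box-sum}(\text{root})/(n)_k$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Fix a rank kernel and $\eta\in(0,1)$. For every $n\ge k$ and $\varepsilon\in[n^{-k},1]$, the parameters of Algorithm~\ref{alg1} can be chosen to give either of the following guarantees, on every sample of size $n$.
\begin{enumerate}
\item[(a)] With independent uniform representatives, it runs in time $O(n+n^\eta\varepsilon^{-2/3})$, its output has mean $U_n$, and
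$$\Pr\big(|\widehat U_n-U_n|>\varepsilon\big)\le2\exp(-n^{\eta/2}).$$
\item[(b)] With arbitrary representatives, it runs in time $O(n+n^\eta/\varepsilon)$, and $|\widehat U_n-U_n|\le\varepsilon$. The same error can also be attained in time $(n+1/\varepsilon)\log^{O(1)}n$.
\end{enumerate}
In particular, for every $0<c<3/2$, error $n^{-c}$ is attained with high probability in $O(n)$ time.
\end{theorem}

The proof is in Appendix~\ref{proofmain}. Its main point is that a digit is only ever read for two or more arguments at once. By the Cauchy--Schwarz inequality, this keeps the sum of $\sqrt{\mu(Q)}$ over all boxes small, which is why the exponent $2/3$ depends on neither $k$ nor $d$. Appendix~\ref{proofverdict} derives the following consequence for testing.

\begin{corollary}\label{tests}
Let $\widehat U_n$ be the linear-time estimate of Theorem~\ref{main}(a), with $\eta=1/6$ and $\varepsilon=n^{-5/4}$. Then $n(\widehat U_n-U_n)\to0$ in probability under any sequence of laws of the data.

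Suppose further that the data are iid from a fixed law, under which the second Hoeffding projection of the symmetrized kernel is nonzero. Then, for any thresholds $t_n$, the tests $\widehat U_n>t_n$ and $U_n>t_n$ disagree with probability $O(n^{-1/64})$.
\end{corollary}

We add three remarks.
\begin{enumerate}
\item Every limit law of $nU_n$, under the null or under local alternatives, passes to $n\widehat U_n$. For instance, the consistent test of \citet{wdm} for two random vectors, based on $R$, keeps its limit laws while its statistic costs $O(n)$ instead of $O(n^d)$.
\item Linear time is necessary for error $o(1/n)$, already for $T_n$. Start from the identity permutation and swap the entries at $i$ and $i+\lfloor n/2\rfloor$. This creates $\Omega(n^3)$ occurrences of the discordant pattern $4123$, and lowers $T_n$ by $\Omega(1/n)$. There are $\lfloor n/2\rfloor$ disjoint such swaps, so an algorithm that reads $o(n)$ entries almost always misses a random one.
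\item The constant in $O(n)$ grows quickly with $k$, $d$ and $1/\eta$. We have not optimized it, and make no claim about speed in practice.
\end{enumerate}

\subsection{Exact Verdicts}

We now return to tie-free bivariate data, with ranks $(x_i,y_i)$. The statistics $D_n$, $R_n$ and $T_n$ can be evaluated in linear time from the quantities
\begin{align*}
c_i&=\big|\{j: x_j<x_i,\ y_j<y_i\}\big|,\\
M&=\sum_{i,j}|x_i-x_j|\,|y_i-y_j|,
\end{align*}
by formulas (\ref{dn})--(\ref{vn}) in Appendix~\ref{proofcert}. Algorithm~\ref{alg2} approximates these quantities by skipping a small set of nearby pairs. Substituting its output into the formulas gives estimates $\widetilde D_n$, $\widetilde R_n$ and $\widetilde T_n=\widetilde D_n+2\widetilde R_n$.

Write the $x$-ranks with $K$ digits in base $B$. A \emph{strip} of level $\ell$ consists of the points whose $x$-ranks share their first $\ell-1$ digits. List each strip by increasing $y$, and cut it into \emph{blocks} of $B$ consecutive points, with a possibly shorter last block.

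\begin{algorithm}[t]
\caption{Approximate $c_1,\dots,c_n$ and $M$}\label{alg2}
\begin{algorithmic}[1]
\State $\widetilde c_1,\dots,\widetilde c_n,\widetilde M\gets0$
\For{$\ell=1,\dots,K$ and each strip of level $\ell$}
\State $A[0],\dots,A[B-1]\gets(0,0,0,0)$
\For{each block of the strip, going up}
\State tabulate prefix and suffix sums of $A$
\For{each point $i$ of the block}
\State $a_i\gets$ the $\ell$th digit of $x_i$
\State $u\gets\sum_{a<a_i}A[a]$, \ $v\gets\sum_{a>a_i}A[a]$
\State $\widetilde c_i\gets\widetilde c_i+u_1$
\State $e\gets(x_iy_i,\,-y_i,\,-x_i,\,1)$
\State $\widetilde M\gets\widetilde M+2\langle u-v,e\rangle$
\EndFor
\For{each point $i$ of the block}
\State $A[a_i]\gets A[a_i]+(1,x_i,y_i,x_iy_i)$
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{cert}
Fix $\eta\in(0,1)$. For suitable $B$ and $K$, these estimates are computed deterministically in $O(n)$ time. On every tie-free sample they satisfy $|\widetilde R_n-R_n|=O(n^{-2+\eta})$ and
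$$|\widetilde S_n-S_n|=O\Big(n^{-1+\eta}\sqrt{|S_n|+1/n}\Big)$$
for each $S\in\{D,R,T\}$.
\end{proposition}

The error is thus especially small when the statistic is near a critical value. To decide whether $S_n>t$, compute $\widetilde S_n$ with $\eta=1/16$. If $|\widetilde S_n-t|>n^{-9/8}$, answer according to $\widetilde S_n$. Otherwise, or if $n$ is below a certain absolute constant, run the exact algorithm of \citet{ez}.

\begin{theorem}\label{verdict}
Let $S\in\{D,R,T\}$ and $|t|\le n^{-1/2}$. This deterministic procedure correctly decides whether $S_n>t$ on every tie-free sample, in $O(n\log n)$ time at worst.

On an iid sample from any law with continuous margins, it finishes in $O(n)$ time with probability $1-O(n^{-1/64})$, and its expected running time is $O(n)$. The implied constants are absolute.
\end{theorem}

The proofs are in Appendices~\ref{proofcert} and~\ref{proofverdict}. Two features of the statement deserve mention.
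\begin{enumerate}
\item The rejection region is unchanged, and so are the level and the power at each sample size. Critical values have order $1/n$, so the condition on $t$ covers every fixed level once $n$ is large.
\item The law may depend on $n$. Local alternatives are included, and so are the singular dependent laws for which $D=0$.
\end{enumerate}

\section{RELATED METHODS}\label{related}

The closest earlier results are the exact algorithms of Part~\ref{known}. We list other approaches to approximation, and the sources of our tools.

\begin{itemize}
\item \citet{cp} approximate the number of inversions within a factor $1+\varepsilon$ in linear time, for fixed $\varepsilon$. \citet{bms} do so for patterns of order at most five, in time $n(\varepsilon^{-1}\log n)^{O(1)}$. Under independence each pattern has density near $1/k!$, so these methods would have to be run with $\varepsilon=o(1/n)$. \citet{opler} rules out multiplicative approximation in time $f(k)n^{o(k/\log k)}$ under the exponential time hypothesis. Our guarantee is additive, and is not subject to that bound.
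\item \citet{kz} improve on uniform subsampling of U-statistics by stratified designs, and measure efficiency under a sampling model. Our strata are refined adaptively, and the error bound holds for every sample. Drawing one point per stratum goes back to \citet{haber}.
\item The Cauchy--Schwarz step in Lemma~\ref{roots} is the exponent-$\frac12$ case of an argument underlying the inequalities of \citet{finner} and \citet{agm}; see \citet{nrr}. Splitting a database join according to such a bound is used for sampling by \citet{dlt} and \citet{kim}. \citet{dg} use dyadic decompositions in exact pattern counting.
\item Using a large base to keep a range structure shallow is a standard device \citep{bm}. The division into strips and blocks follows \citet{cp}, and the expansion of $M$ into four weighted sums follows \citet{hs}.
\item Resorting to exact computation only when an estimate is inconclusive is the filtering technique of computational geometry \citep{fvw}. The decoupling in Lemma~\ref{anti} follows \citet{ctv}.
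\end{itemize}

We do not know whether the exponent $3/2$ in Theorem~\ref{main} can be raised. This would matter for statistics whose first two Hoeffding projections both vanish.

{\small
\begin{thebibliography}{99}
\bibitem[Atserias et~al.(2013)]{agm} A.~Atserias, M.~Grohe and D.~Marx. Size bounds and query plans for relational joins. \emph{SIAM J. Comput.} 42, 2013.
\bibitem[Baringhaus and Gr\"ubel(2026)]{bg} L.~Baringhaus and R.~Gr\"ubel. Efficiency of pattern-based independence test. arXiv:2605.12296, 2026.
\bibitem[Ben-Eliezer et~al.(2024)]{bms} O.~Ben-Eliezer, S.~Mitrovi\'c and P.~Srivastava. Approximate counting of permutation patterns. arXiv:2411.04718, 2024.
\bibitem[Beniamini and Lavee(2024)]{bl} G.~Beniamini and N.~Lavee. Counting permutation patterns with multidimensional trees. arXiv:2407.04971, 2024.
\bibitem[Bentley and Maurer(1980)]{bm} J.~L. Bentley and H.~A. Maurer. Efficient worst-case data structures for range searching. \emph{Acta Inform.} 13, 1980.
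\bibitem[Berendsohn et~al.(2021)]{bkm} B.~A. Berendsohn, L.~Kozma and D.~Marx. Finding and counting permutations via CSPs. \emph{Algorithmica} 83, 2021.
\bibitem[Bergsma and Dassios(2014)]{bd} W.~Bergsma and A.~Dassios. A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli} 20, 2014.
\bibitem[Blom(1976)]{blom} G.~Blom. Some properties of incomplete U-statistics. \emph{Biometrika} 63, 1976.
\bibitem[Blum et~al.(1961)]{bkr} J.~R. Blum, J.~Kiefer and M.~Rosenblatt. Distribution free tests of independence based on the sample distribution function. \emph{Ann. Math. Statist.} 32, 1961.
\bibitem[Chan et~al.(2020)]{chan} T.~F.~N. Chan, D.~Kr\'al', J.~A. Noel, Y.~Pehova, M.~Sharifzadeh and J.~Volec. Characterization of quasirandom permutations by a pattern sum. \emph{Random Structures Algorithms} 57, 2020.
\bibitem[Chan and P\u{a}tra\c{s}cu(2010)]{cp} T.~M. Chan and M.~P\u{a}tra\c{s}cu. Counting inversions, offline orthogonal range counting, and related problems. \emph{SODA}, 2010.
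\bibitem[Costello et~al.(2006)]{ctv} K.~Costello, T.~Tao and V.~Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135, 2006.
\bibitem[Deng et~al.(2023)]{dlt} S.~Deng, S.~Lu and Y.~Tao. On join sampling and the hardness of combinatorial output-sensitive join algorithms. \emph{PODS}, 2023.
\bibitem[Dudek and Gawrychowski(2020)]{dg} B.~Dudek and P.~Gawrychowski. Counting 4-patterns in permutations is equivalent to counting 4-cycles in graphs. arXiv:2010.00348, 2020.
\bibitem[Even-Zohar(2020)]{ez} C.~Even-Zohar. independence: Fast rank tests. arXiv:2010.09712, 2020.
\bibitem[Even-Zohar and Leng(2021)]{ezl} C.~Even-Zohar and C.~Leng. Counting small permutation patterns. \emph{SODA}, 2021.
\bibitem[Finner(1992)]{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem[Fortune and Van~Wyk(1996)]{fvw} S.~Fortune and C.~J. Van~Wyk. Static analysis yields efficient exact integer arithmetic for computational geometry. \emph{ACM Trans. Graph.} 15, 1996.
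\bibitem[Haber(1966)]{haber} S.~Haber. A modified Monte-Carlo quadrature. \emph{Math. Comp.} 20, 1966.
\bibitem[Hoeffding(1948)]{hoef} W.~Hoeffding. A non-parametric test of independence. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem[Huo and Sz\'ekely(2016)]{hs} X.~Huo and G.~J. Sz\'ekely. Fast computing for distance covariance. \emph{Technometrics} 58, 2016.
\bibitem[Janson(1984)]{janson} S.~Janson. The asymptotic distributions of incomplete U-statistics. \emph{Z. Wahrsch. Verw. Gebiete} 66, 1984.
\bibitem[Kim et~al.(2023)]{kim} K.~Kim, J.~Ha, G.~Fletcher and W.-S. Han. Guaranteeing the $\tilde O(\mathrm{AGM}/\mathrm{OUT})$ runtime for uniform sampling and size estimation over joins. arXiv:2304.00715, 2023.
\bibitem[Kong and Zheng(2020)]{kz} X.~Kong and W.~Zheng. Design based incomplete U-statistics. arXiv:2008.04348, 2020.
\bibitem[Lee(1990)]{lee} A.~J. Lee. \emph{U-Statistics: Theory and Practice}. Dekker, 1990.
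\bibitem[Ngo et~al.(2013)]{nrr} H.~Q. Ngo, C.~R\'e and A.~Rudra. Skew strikes back: new developments in the theory of join algorithms. arXiv:1310.3314, 2013.
\bibitem[Opler(2026)]{opler} M.~Opler. Inapproximability of counting permutation patterns. arXiv:2601.05166, 2026.
\bibitem[Weihs et~al.(2018)]{wdm} L.~Weihs, M.~Drton and N.~Meinshausen. Symmetric rank covariances: a generalized framework for nonparametric measures of dependence. \emph{Biometrika} 105, 2018.
\bibitem[Yanagimoto(1970)]{yan} T.~Yanagimoto. On measures of association and a related problem. \emph{Ann. Inst. Statist. Math.} 22, 1970.
\end{thebibliography}}

\onecolumn
\appendix

\section{PROOF OF THEOREM \ref{main}}\label{proofmain}

Let $\mathcal T$ be the tree obtained from the root by refining every box that has an open group, whatever its mass. Algorithm~\ref{alg1} visits a subtree of $\mathcal T$, which does not depend on the choice of representatives.

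\begin{lemma}\label{constant}
If $Q\in\mathcal T$ has no open group, then $g$ is constant on $Q$.
\end{lemma}

\begin{proof}
Call two strings \emph{separated} if neither is a prefix of the other. In every box of $\mathcal T$, two strings in the same column are either identical or separated. This holds at the root. In a refinement, two strings of the chosen group both receive a digit, and so stay identical or become separated. Other identical strings are untouched, and separated strings stay separated when extended.

Separated strings determine a strict order between any two numbers that start with them. If no group is open, identical strings in different rows have all $K$ digits, and determine a tie. Hence every comparison has the same outcome throughout $Q$.
\end{proof}

Set
$$s=m(k-1),\qquad L=mkK,\qquad\Gamma=(L+1)(1+LB^k)^s.$$
Note that the exponent $s$ does not depend on $K$.

\begin{lemma}\label{roots}
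For every sample, $\sum_{Q\in\mathcal T}\sqrt{\mu(Q)}\le\Gamma$.
\end{lemma}

\begin{proof}
Suppose that $Q$ is refined at a group $G$ in column $j$. Call a child \emph{straight} if all rows of $G$ receive the same digit, and \emph{branching} otherwise. For a row $a\in G$, let $q_a(b)$ be the fraction of its cell whose next digit in coordinate $j$ is $b$. Choose two distinct rows $a',a''\in G$. By Cauchy--Schwarz,
\begin{equation}\label{straight}
\sum_{Q'\text{ straight}}\sqrt{\frac{\mu(Q')}{\mu(Q)}}
=\sum_{b=0}^{B-1}\prod_{a\in G}\sqrt{q_a(b)}
\le\sum_{b=0}^{B-1}\sqrt{q_{a'}(b)\,q_{a''}(b)}\le1.
\end{equation}
The corresponding sum over branching children is at most $B^k$, since each term is at most $1$.

Every refinement adds digits, so $\mathcal T$ has depth at most $L$. Groups never merge, and a branching step splits a group. The root has $m$ groups in total, and any box has at most $mk$. Therefore a path from the root contains at most $s$ branching steps.

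Let $\Phi_{p,r}$ be the sum of $\sqrt{\mu(Q)}$ over the boxes at depth $p$ whose paths have exactly $r$ branching steps. Then $\Phi_{0,0}=1$, and by (\ref{straight}),
$$\Phi_{p+1,r}\le\Phi_{p,r}+B^k\,\Phi_{p,r-1},$$
where $\Phi_{p,-1}=0$. Induction gives $\Phi_{p,r}\le\binom prB^{kr}\le(LB^k)^r$. Summing over $0\le p\le L$ and $0\le r\le s$ proves the lemma.
\end{proof}

\begin{lemma}\label{time}
Algorithm~\ref{alg1} runs in time $O\big((K+1)^m(n+B)+B^k\,\Gamma N\big)$.
\end{lemma}

\begin{proof}
For each vector of string lengths in $\{0,\dots,K\}^m$, the nonempty cells with these lengths partition the sample. We number these cells, store the observations in an array in which each cell is an interval, and record the cell of each observation.

For the zero vector there is one cell. Any other vector arises from an earlier one by adding a digit in one coordinate. Its array is obtained by sorting the pairs (old cell number, new digit), which takes two passes of counting sort and $O(n+B)$ time.

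For each cell and each coordinate, we also list the nonempty cells obtained by adding a digit in that coordinate. A cell belongs to at most $m$ such lists, and finds them through any one of its members. All this takes $O((K+1)^m(n+B))$ time.

Now the size of a box, its first open group, a fixed or uniform representative, and the value of $g$ each take $O(1)$ time to obtain. Children are generated in $O(1)$ time apiece, from a product of the stored lists. Every box that the algorithm refines has $\sqrt{\mu(Q)}>1/N$. By Lemma~\ref{roots} there are at most $\Gamma N$ such boxes, and each has at most $B^k$ children.
\end{proof}

We turn to the error. The boxes where the recursion stops partition all $n^k$ tuples. By Lemma~\ref{constant}, those without an open group are summed exactly. Let $\mathcal U$ be the set of the remaining ones. Each $Q\in\mathcal U$ has $\sqrt{\mu(Q)}\le1/N$, so Lemma~\ref{roots} gives
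\begin{equation}\label{masses}
\sum_{Q\in\mathcal U}\mu(Q)\le\frac{\Gamma}{N},\qquad
\sum_{Q\in\mathcal U}\mu(Q)^2\le\frac{\Gamma}{N^3}.
\end{equation}
Let $\mathbf z_Q$ be the representative of $Q$, and $\bar g_Q$ the average of $g$ over $Q$. With $\lambda=n^k/(n)_k\le k^k/k!$, we have
$$\widehat U_n-U_n=\lambda\sum_{Q\in\mathcal U}\mu(Q)\big(g(\mathbf z_Q)-\bar g_Q\big).$$
For arbitrary representatives, (\ref{masses}) bounds the absolute value of this by $2\lambda\Gamma/N$. For independent uniform representatives, the summands are independent and centered, and range over intervals of lengths $2\lambda\mu(Q)$. Thus $\widehat U_n$ has mean $U_n$, and Hoeffding's inequality with (\ref{masses}) gives
$$\Pr\big(|\widehat U_n-U_n|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2N^3}{2\lambda^2\Gamma}\Big).$$

It remains to choose the parameters. Take $K=\lceil2k(s+1)/\eta\rceil$, and let $B$ be the least power of two with $B^K\ge n$. Then $K$ and $L$ are constants and $B<2n^{1/K}$, so
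$$B^k\,\Gamma=O\big(B^{k(s+1)}\big)=O(n^{\eta/2}).$$
By Lemma~\ref{time}, the running time is $O(n+n^{\eta/2}N)$. Part (a) follows with
$$N=\big\lceil(2\lambda^2\,\Gamma\,n^{\eta/2}\varepsilon^{-2})^{1/3}\big\rceil=O(n^{\eta/3}\varepsilon^{-2/3}),$$
and the first bound in (b) follows with $N=\lceil2\lambda\Gamma/\varepsilon\rceil$. For the second bound in (b), use the latter formula for $N$ with $B=2$ and $K=\lceil\log_2n\rceil$, so that $\Gamma=O(\log^{s+1}n)$. The last assertion of the theorem is part (a) with $\eta=1-2c/3$. \qed

\section{PROOF OF PROPOSITION \ref{cert}}\label{proofcert}

We express the statistics through $c_1,\dots,c_n$ and $M$, bound the errors in these quantities, and then follow the errors through the formulas. Throughout, $n\ge5$.

With ranks starting from zero, the formula of \citet{hoef} reads
\begin{equation}\label{dn}
D_n=\frac1{(n)_5}\sum_if_i(c_i),\qquad
f_i(c)=(n-2)(n-3)\,(c)_2-2(n-2)(x_i-1)(y_i-1)\,c+(x_i)_2(y_i)_2.
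\end{equation}
Put $\bar x_i=n-1-x_i$ and $\alpha_i=\sum_j|x_i-x_j|=\binom{x_i+1}2+\binom{\bar x_i+1}2$. Define $\bar y_i$ and $\beta_i$ in the same way from the $y$-ranks.

\begin{lemma}\label{formula}
On every tie-free sample, $R_n\ge-O(1/n)$, and
\begin{equation}\label{rn}
R_n=\frac{V}{(n)_4}-\frac{W}{2\,(n)_5}-\frac1{18},
\end{equation}
where
\begin{align}
W&=\sum_i\big[(x_i)_2(y_i)_2-4c_i(x_i-1)(y_i-1)+2(c_i)_2\big],\label{wn}\\
V&=\frac M4+\frac12\binom n2^2+\frac12\sum_i\big[(n-2)\bar x_i\bar y_i-\bar x_i\beta_i-\bar y_i\alpha_i\big]-\sum_i(c_i)_2.\label{vn}
\end{align}
\end{lemma}

\begin{proof}
Two symmetric rank kernels of order $k$ with equal means under all laws with continuous margins agree on tie-free tuples. To see this, take a mixture, with weights $p_1,\dots,p_k$, of uniform laws on small squares around $k$ such points. The two means are homogeneous polynomials in the weights, and we compare their coefficients of $p_1\cdots p_k$. We may therefore compute $R_n$ from any unbiased rank kernel of order five.

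For uniform margins, Fubini's theorem gives
$$\iint F(x,y)\,xy\,dx\,dy=\frac14\int(1-x^2)(1-y^2)\,dF=\frac1{12}+\frac14\int x^2y^2\,dF.$$
Expanding the square in $R$ yields, for any continuous margins,
$$R=\iint F^2\,dF_X\,dF_Y-\frac12\int F_X^2F_Y^2\,dF-\frac1{18}.$$
Hence (\ref{rn}) holds if $V$ counts the distinct indices $(i,j,p,q)$ with $x_i,x_j<x_p$ and $y_i,y_j<y_q$, and $W$ counts the distinct indices $(i,p,p',q,q')$ with $x_p,x_{p'}<x_i$ and $y_q,y_{q'}<y_i$.

Inclusion--exclusion over the coincidences between $\{p,p'\}$ and $\{q,q'\}$ gives (\ref{wn}). Subtracting the case $p=q$ gives
$$V=\sum_{i\ne j}\min(\bar x_i,\bar x_j)\min(\bar y_i,\bar y_j)-\sum_p(c_p)_2.$$
Substituting $2\min(a,b)=a+b-|a-b|$ and expanding gives (\ref{vn}).

For the lower bound, let $P$ be uniform on the union of the squares $[x_i,x_i+1]\times[y_i,y_i+1]$. Five draws from $P$ fall in distinct squares with probability $1-O(1/n)$, and conditionally on that event the kernel has mean $R_n$. Thus $0\le R(P)=R_n+O(1/n)$.
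\end{proof}

\begin{lemma}\label{far}
Algorithm~\ref{alg2} takes $O(K(n+B))$ time. Its output satisfies $0\le c_i-\widetilde c_i\le KB$ for all $i$, and $0\le M-\widetilde M\le2KB^2n^2$.
\end{lemma}

\begin{proof}
The strips of level $\ell$ have width $w=B^{K-\ell+1}\ge B$, and $\lceil n/w\rceil$ of them are nonempty. One pass over the points in $y$-order lists them all. They contain at most $2n/B+1$ blocks, and each block costs $O(B)$ time. This proves the time bound.

For a pair of distinct points, let $\ell$ be the first digit where their $x$-ranks differ. They lie in one strip of level $\ell$. Call the pair \emph{near} if they lie in one block of that strip, and \emph{far} otherwise. A point $j$ contributes to $u$ or $v$ while $i$ is processed exactly when the pair is far and $y_j<y_i$, and then it does so at one level only. It contributes to $u$ if $x_j<x_i$, and to $v$ otherwise. Moreover,
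$$\big\langle(1,x_j,y_j,x_jy_j),\,(x_iy_i,-y_i,-x_i,1)\big\rangle=(x_i-x_j)(y_i-y_j).$$
So $\widetilde c_i$ and $\widetilde M$ are the sums defining $c_i$ and $M$, with the near pairs left out.

A point belongs to at most $B$ near pairs per level, which gives the bound on $c_i-\widetilde c_i$. A block contains at most $B^2$ ordered pairs. Each has horizontal distance at most $\min(w,n)$, and vertical distance at most the height of the block. The heights of the blocks in a strip sum to at most $n$. One level therefore contributes at most $\lceil n/w\rceil\cdot B^2\min(w,n)\cdot n\le2B^2n^2$ to $M-\widetilde M$.
\end{proof}

Take $K=\lceil2/\eta\rceil$, and let $B$ be the least power of two with $B^K\ge n$. Then $B^2=O(n^\eta)$, and the running time is $O(n)$. By Lemma~\ref{far}, substituting $\widetilde c_i$ and $\widetilde M$ changes $V$ by $O(B^2n^2)$ and $W$ by $O(Bn^3)$. Hence
$$|\widetilde R_n-R_n|=O(B^2/n^2)=O(n^{-2+\eta}),$$
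which proves both assertions about $R_n$.

For $D_n$, put $H=n^{-5}\sum_i(nc_i-x_iy_i)^2$. Uniformly for $0\le c\le n$,
$$f_i(c)=(nc-x_iy_i)^2+O(n^3),\qquad f_i'(c)=2n\,(nc-x_iy_i)+O(n^2).$$
The first relation gives $D_n=H+O(1/n)$. The second, with the mean value theorem and Cauchy--Schwarz, gives
$$|\widetilde D_n-D_n|=O\Big(\frac B{n^5}\sum_i\big(n\,|nc_i-x_iy_i|+Bn^2\big)\Big)=O\Big(\frac{B\sqrt H}{n}+\frac{B^2}{n^2}\Big).$$
Since $H\le|D_n|+O(1/n)$, the assertion for $D_n$ follows. The last bound holds for $|\widetilde T_n-T_n|$ as well. By Lemma~\ref{formula}, $H=T_n-2R_n+O(1/n)\le|T_n|+O(1/n)$, and the assertion for $T_n$ follows. \qed

\section{PROOFS OF COROLLARY \ref{tests} AND THEOREM \ref{verdict}}\label{proofverdict}

Both results depend on showing that a statistic is rarely very close to a given threshold. Throughout, $\delta=n^{-9/8}$, and $Z,Z_1,Z_2,\dots$ are iid with law $P$. We use the following consequence of the Berry--Esseen theorem. A sum of $r$ iid centered variables, with variance $v>0$ and third absolute moment $\rho$, lies in $[-a,a]$ with probability
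\begin{equation}\label{be}
O\Big(\frac{a}{\sqrt{rv}}+\frac{\rho}{v^{3/2}\sqrt r}\Big).
\end{equation}

\begin{lemma}\label{anti}
Let $h$ be a symmetric kernel of order $k$ with $|h|\le1$. Suppose that some function $\psi$ satisfies
\begin{equation}\label{nondeg}
|\psi|\le2,\qquad\E\,\psi(Z)=0,\qquad\big|\E[h(Z_1,\dots,Z_k)\,\psi(Z_1)\psi(Z_2)]\big|\ge\kappa>0.
\end{equation}
Then $\Pr(|U_n-t|\le2\delta)=O(n^{-1/64})$ for every $t$, with a constant depending only on $k$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $h_r$ be the Hoeffding projections of $h$. They satisfy $|h_r|\le2^r$, and have mean zero in each argument. The Hoeffding decomposition \citep[Section~1.6]{lee} shows that
$$\Lambda=\E h+\frac kn\sum_ih_1(Z_i)+\frac{\binom k2}{\binom n2}\sum_{i<j}h_2(Z_i,Z_j)$$
satisfies $\E(U_n-\Lambda)^2=O(n^{-3})$. Hence $\Pr(|U_n-\Lambda|>\delta)=O(n^{-3/4})$, and it suffices to bound $p=\Pr(|\Lambda-t|\le3\delta)$.

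Split the indices into sets $I$ and $J$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $Z'_1,\dots,Z'_n$ be an independent copy of the sample. By two applications of Cauchy--Schwarz, with probability at least $p^4$ all four of
$$\Lambda(Z_I,Z_J),\qquad\Lambda(Z'_I,Z_J),\qquad\Lambda(Z_I,Z'_J),\qquad\Lambda(Z'_I,Z'_J)$$
lie within $3\delta$ of $t$. Add these with signs $+,-,-,+$. Only the terms with one index in each of $I$ and $J$ survive. Since $12\delta\binom n2\le6n^{7/8}$, we obtain
\begin{equation}\label{decouple}
p^4\le\Pr\Big(\Big|\sum_{i\in I}\big(\xi(Z_i)-\xi(Z'_i)\big)\Big|\le6n^{7/8}\Big),\qquad
\xi(z)=\sum_{j\in J}\big(h_2(z,Z_j)-h_2(z,Z'_j)\big).
\end{equation}

The random function $\xi$ depends only on $Z_J$ and $Z'_J$. We show that it usually has a large variance and a moderate third moment. Let $\gamma(z)=\E[h_2(Z,z)\psi(Z)]$, so that $|\gamma|\le8$. Since $\psi$ is centered, $\E[\gamma(Z)\psi(Z)]$ equals the last expectation in (\ref{nondeg}), and so $\Var\gamma(Z)\ge\kappa^2/4$. Apply (\ref{be}) to
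$$\int\xi\psi\,dP=\sum_{j\in J}\big(\gamma(Z_j)-\gamma(Z'_j)\big).$$
Except with probability $O(n^{-1/16})$, this exceeds $n^{7/16}$ in absolute value, and then $\Var_P\xi\ge n^{7/8}/4$ by Cauchy--Schwarz.

For fixed $z$, the value $\xi(z)$ is a sum of bounded independent centered variables, so $\E\int|\xi|^3\,dP=O(n^{3/2})$. By Markov's inequality, $\int|\xi|^3\,dP\le n^{25/16}$ except with probability $O(n^{-1/16})$.

Condition on values of $Z_J$ and $Z'_J$ for which both bounds hold. By (\ref{be}), the event in (\ref{decouple}) has conditional probability
$$O\big(n^{7/8-1/2-7/16}+n^{25/16-21/16-1/2}\big)=O(n^{-1/16}).$$
Therefore $p^4=O(n^{-1/16})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{tests}]
The first assertion follows from Theorem~\ref{main}(a), applied conditionally on the data. For the second, symmetrize $h$, which does not change $U_n$. Since $h_2\ne0$, its integral operator has an eigenfunction with a nonzero eigenvalue. This eigenfunction can be taken bounded, because $h_2$ is bounded, and it is centered, because $h_2$ is centered in each argument. A multiple of it satisfies (\ref{nondeg}) for some $\kappa>0$.

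The two tests can disagree only if $|\widehat U_n-U_n|>n^{-5/4}$ or $|U_n-t_n|\le n^{-5/4}$. The probabilities of these events are bounded by Theorem~\ref{main}(a) and Lemma~\ref{anti}.
\end{proof}

For Theorem~\ref{verdict} we need one value of $\kappa$ that serves all laws. As only the ranks matter, it is enough to consider copulas, that is, laws on $[0,1]^2$ with uniform margins.

\begin{lemma}\label{uniform}
Let $S\in\{D,R,T\}$, and let $h$ be its symmetric kernel. There is $\kappa>0$ such that every copula $P$ either has $S(P)\ge\kappa$ or admits a function $\psi$ satisfying (\ref{nondeg}).
\end{lemma}

\begin{proof}
The copulas form a compact set under weak convergence. So it suffices to find, for each copula $P_0$, a constant that works in a neighborhood of $P_0$. The kernel is bounded, and continuous outside the tuples with ties, which form a null set for every copula. Thus $S$ is continuous on copulas, which settles the case $S(P_0)>0$.

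Suppose that $S(P_0)=0$. Write $S(P)=\int\Delta_P^2\,d\nu_P$, where $\nu_P$ is $P$, $P_X\otimes P_Y$, or $P+2P_X\otimes P_Y$, for $S=D,R,T$ respectively. The continuous function $\Delta_{P_0}$ vanishes on the support of $\nu_{P_0}$. Choose $(a,b)\in(0,1)^2$ in that support. Define
$$\psi_{x,y}(x',y')=\big(\mathbf 1[x'\le x]-x\big)\big(\mathbf 1[y'\le y]-y\big),\qquad\psi=\psi_{a,b}.$$
Since $\Delta_{P_0}(a,b)=0$, the two indicators in $\psi$ are independent under $P_0$. Hence $\int\psi\,dP_0=0$ and $\int\psi^2\,dP_0=a(1-a)b(1-b)>0$.

For $|\theta|<1$, the law $P_\theta=(1+\theta\psi)P_0$ has continuous margins. Expanding $F-F_XF_Y$, and using $\int\psi\,dP_0=0$, gives
$$\Delta_{P_\theta}=\Delta_{P_0}+\theta\dot\Delta+O(\theta^2),\qquad\dot\Delta(x,y)=\int\psi\,\psi_{x,y}\,dP_0,$$
uniformly on the square. The measure $\nu_{P_\theta}$ has density $1+O(\theta)$ with respect to $\nu_{P_0}$, on whose support $\Delta_{P_0}=0$. Therefore
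$$S(P_\theta)=\theta^2\int\dot\Delta^2\,d\nu_{P_0}+O(|\theta|^3).$$
This integral is positive, since $\dot\Delta$ is continuous and $\dot\Delta(a,b)=\int\psi^2\,dP_0>0$. On the other hand, $S(P_\theta)=\E_{P_0}\big[h\prod_{i=1}^k(1+\theta\psi(Z_i))\big]$. Comparing the coefficients of $\theta^2$ shows that $\E_{P_0}[h\,\psi(Z_1)\psi(Z_2)]>0$.

For a copula $P$, let $\psi_P=\psi-\int\psi\,dP$, which is centered and bounded by $2$. The discontinuities of $\psi$ lie on two axis-parallel lines, which are null for every copula. So $\E_P[h\,\psi_P(Z_1)\psi_P(Z_2)]$ is continuous in $P$, and is bounded away from zero near $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{verdict}]
Apply Proposition~\ref{cert} with $\eta=1/16$, and let $n$ exceed a sufficiently large absolute constant.

If $|S_n|>2n^{-1/2}$, then $|S_n-t|>n^{-1/2}$, while $|\widetilde S_n-S_n|=O(n^{-15/16})$. So $\widetilde S_n$ is on the correct side of $t$, at distance more than $\delta$ from it.

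If $|S_n|\le2n^{-1/2}$, then $|\widetilde S_n-S_n|=O(n^{-19/16})$, which is less than $\delta$. So $\widetilde S_n$ is on the correct side of $t$ whenever $|\widetilde S_n-t|>\delta$.

The procedure is therefore always correct. It takes $O(n)$ time unless it calls the exact $O(n\log n)$ algorithm, and it calls that algorithm only if $|S_n-t|\le2\delta$.

Now let the sample be iid with copula $P$, and take $\kappa$ from Lemma~\ref{uniform}. If $S(P)\ge\kappa$, then for large $n$ the event $|S_n-t|\le2\delta$ forces $|S_n-S(P)|\ge\kappa/2$. This has probability $O(1/n)$ by Chebyshev's inequality, since $\Var S_n\le k/n$. Otherwise Lemma~\ref{anti} bounds the probability of that event by $O(n^{-1/64})$. Both bounds are uniform in $P$ and $t$. The expected running time is
$$O(n)+O(n^{-1/64})\cdot O(n\log n)=O(n),$$
as claimed.
\end{proof}

\end{document}
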